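# Contracted Sampling for Idempotent Stochastic Control: Near-Optimal Pruning of Affine Forms in Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Idempotent methods for stochastic control represent the value function as a pointwise minimum of simple forms. A single step creates exponentially or infinitely many forms, and these must be pruned. We show that, for affine forms with bounded slopes and for mean error under a Gaussian weight, pruning can be done nearly optimally in polynomial time. The rule is to draw points from the weight, contract them toward the mean, and collect the forms that are minimal at the contracted points. For each $\rho>1$, and up to logarithmic factors, $(K/\eta)^{(\rho/(\rho-1))^2}$ points give at most $\rho$ times the error of the best $K$ forms, plus a term of order $\eta$. This count depends neither on the dimension nor on the number of candidate forms. When forms are accessible only through pointwise minimization, the exponent of $K$ is optimal for nonadaptive selection, and no adaptive rule lowers it by more than one. A similar guarantee holds for quadratic forms whose Hessians range over a space of fixed dimension. With unrestricted Hessians, exponentially many minimizations can be necessary.

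## 1 Introduction

Curse-of-dimensionality-free idempotent methods [12] avoid grids by propagating a list of quadratic or affine forms whose pointwise minimum is the value function. McEneaney [13] extended them to stochastic control by means of the min-plus distributive property. With $M$ controls and $N^w$ noise values, one step turns $I$ forms into $MI^{N^w}$. With Gaussian noise it turns them into a continuum. The usefulness of the method therefore rests on pruning, whose analysis is left open in [13].

Two kinds of pruning are in use. The first starts from an explicit list of candidates, and discards forms by linear or semidefinite programming [13], [14]. Gaubert, McEneaney and Qu [10] identified optimal mean-error pruning with a Bregman $k$-median problem, and proposed greedy and other heuristics for it. In the stochastic case, however, the full list is too long to write down.

The second kind generates only the forms that are minimal at selected points [2], [3], [17], [18]. The guarantees for such schemes, and for the related cutting-plane methods, are typically convergence statements or bounds in terms of coverings of the state space, cf. [2], [11], [17]. These bounds are in general exponential in the dimension $n$. In the worst case this is unavoidable, since even the best $K$ forms with a common Hessian may have error of order $K^{-2/n}$ [10].

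The premise of an idempotent method is that the problem at hand is better than the worst case. One therefore wants to know the following. *If $K$ of the candidate forms approximate the function well, can a comparable list be found in time polynomial in $K$ and $n$?*

For affine forms and mean error under a Gaussian weight, the answer is yes. We obtain any fixed multiple $\rho>1$ of the optimal error, plus an additive tolerance. The work is polynomial in the inverse tolerance, and the list is only logarithmically longer than $K$. No smoothness, curvature or separation is assumed. The points are drawn independently of the problem, from a *contracted* copy of the weight. Drawing them from the weight itself can fail even for $K=2$.

We also determine the cost of the factor $\rho$. Our rule uses $K^{\kappa+o(1)}$ points, where $\kappa=(\rho/(\rho-1))^2$. Among rules that see the forms only through pointwise minimization, nonadaptive selection needs exponent $\kappa$, and every rule needs exponent $\kappa-1$. For quadratic forms, the answer remains yes when the Hessians range over a space of fixed dimension. When they are unrestricted, it is no in the corresponding query model.

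The closest results known to us outside control are as follows. Random codebooks for Gaussian measures under a norm distortion are studied in [9]. Approximation schemes for a restricted class of Bregman clustering problems, with time exponential in $K$, are given in [1]. In [6], a polytope with $K$ vertices is recovered, up to a fixed fraction of its diameter, from polynomially many random linear optimizations. We are not aware of an earlier constant-factor, dimension-free comparison with the best $K$ forms that holds for every Lipschitz concave function.

Several of our tools are classical. These include the use of homothetic copies of regions in polytope approximation [5], the Gaussian shift formula, greedy selection [10], [16], and the device of hiding spikes outside a ball [8].

Section 2 defines the control problem and the pruning error. The sampling theorem is proved in Section 3, and Section 4 turns it into an algorithm. Section 5 contains the lower bounds. Sections 6 and 7 treat quadratic forms and the simplex, and Section 8 gives an example.

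## 2 Problem Definition and Pruning Error

Consider dynamics on $\mathbb R^n$ given by

$$\xi_{t+1}=A^{\mu_t}(w_t)\xi_t+B^{\mu_t}(w_t)+\sigma\zeta_t,\qquad 0\le t<T. \tag{1}$$

The nonanticipative control $\mu_t$ takes one of $M$ values. The $w_t$ are identically distributed on a set of $N^w$ points, the $\zeta_t$ are standard normal, and all are independent. We allow $\sigma=0$ or $\sigma=1$. The cost is

$$J\doteq\mathbf E\Big[\sum_{t<T}l_t^{\mu_t}(\xi_t)+\Psi(\xi_T)\Big].$$

Outside Section 6, the $l_t^m$ are affine and $\Psi$ is a minimum of $I_T$ affine forms. The value functions satisfy $V_T=\Psi$ and $V_t=S_tV_{t+1}$, where

$$S_tU(x)\doteq\min_m\big\{l_t^m(x)+\mathbf E\,U(A^m(w)x+B^m(w)+\sigma\zeta)\big\}. \tag{2}$$

Suppose $U=\min_{i\le I}g_i$. By the distributive property [13], $S_tU$ is the minimum of the affine forms

$$g_{m,\tilde z}(x)\doteq l_t^m(x)+\mathbf E\,g_{\tilde z(w,\zeta)}(A^m(w)x+B^m(w)+\sigma\zeta), \tag{3}$$

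where $\tilde z$ ranges over the measurable maps into $\{1,\dots,I\}$. Although this family is very large, a member that is minimal at a given point is easy to find. For each $m$, one chooses $\tilde z$ separately for each noise outcome.

This leads to the following formulation. Let $\mathcal F$ be a family of affine forms whose slopes have norm at most $L>0$, and let $V\doteq\min_{g\in\mathcal F}g$, the minimum being attained at every point. A *backup at $y$* returns a form $g_y\in\mathcal F$ with $g_y(y)=V(y)$. The way ties are broken is arbitrary, and is regarded as part of the data. Given a probability measure $\nu$, called the *weight*, define

$$\mathcal E(\mathcal G)\doteq\int\Big[\min_{g\in\mathcal G}g-V\Big]d\nu,\qquad e_K\doteq\inf\{\mathcal E(\mathcal G)\mid\mathcal G\subseteq\mathcal F,\ 1\le\#\mathcal G\le K\}. \tag{4}$$

The infimum is unchanged if $\mathcal G$ may contain any affine majorants of $V$. Indeed, each majorant can be replaced by the backup at the centroid of the region where it is used. Thus $e_K=e_K(V;\nu)$ depends only on $V$ and $\nu$.

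Let $X$ have law $\nu$. We suppose that $X$ can be sampled and that its mean $\bar x$ is known. We assume that

$$X=X'+G,\quad\text{with $G$ standard normal and independent of $X'$.} \tag{A.1}$$

We also assume that, for some $\tau\ge1$,

$$\mathbf E\,e^{\theta\cdot(X-\bar x)}\le e^{\tau^2|\theta|^2/2}\qquad\forall\theta\in\mathbb R^n. \tag{A.2}$$

The standard Gaussian measure $\gamma$ satisfies these with $\tau=1$. So does any nondegenerate Gaussian after a linear change of variables.

Laws of the controlled state give other examples. Suppose $\sigma=1$, $\xi_0$ is standard normal, $A^m(w)=A$ with $\|A\|\le a<1$, and $|B^m(w)|\le b$. Under any policy, $\xi_t$ is a Gaussian vector plus a vector of norm at most $b/(1-a)$. By the Hoeffding and Hölder inequalities, its law satisfies the assumptions with $\tau=(1-a^2)^{-1/2}+b/(1-a)$.

## 3 Contracted Sampling

The best forms are backups at the centroids of unknown regions. The first lemma shows that it is enough to hit a copy of each region, shrunk toward its centroid.

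**Lemma 3.1** *Let $h\in\mathcal F$, $x,c\in\mathbb R^n$, $0<\lambda<1$ and $y=\lambda x+(1-\lambda)c$. Then*

$$g_y(c)-h(c)\le\frac{\lambda}{1-\lambda}\,[h(x)-V(x)].$$

PROOF. The function $d\doteq g_y-h$ is affine, so $(1-\lambda)d(c)=d(y)-\lambda d(x)$. Also, $d(y)\le0$ and $d(x)\ge V(x)-h(x)$. $\square$

The shrunken copy may have exponentially small weight. However, shrinking toward $c$ differs from shrinking toward $\bar x$ only by a translation. The next lemma, which is standard, bounds the length of that translation and its effect.

**Lemma 3.2** *Assume (A.1), (A.2). Let $C$ be a Borel set with $\nu(C)=p>0$ and centroid $c\doteq p^{-1}\int_Cx\,d\nu$. Then*

$$|c-\bar x|\le\tau\sqrt{2\log(1/p)}, \tag{5}$$

*and for every $v\in\mathbb R^n$,*

$$\sqrt{\log(1/\nu(C+v))}\le\sqrt{\log(1/p)}+|v|/\sqrt2. \tag{6}$$

PROOF. By Jensen's inequality and (A.2), $p\,e^{\theta\cdot(c-\bar x)}\le e^{\tau^2|\theta|^2/2}$. Taking $\theta=(c-\bar x)/\tau^2$ gives (5).

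By (A.1) and Hölder's inequality, for every $q>1$,

$$p=\mathbf E\big[1_{C+v}(X)\,e^{v\cdot G-|v|^2/2}\big]\le\nu(C+v)^{1/q}\,e^{|v|^2/(2(q-1))}.$$

Hence

$$\log\frac1{\nu(C+v)}\le q\log\frac1p+\frac q{q-1}\frac{|v|^2}2.$$

Taking the infimum over $q$ gives (6). $\square$

Fix $\rho>1$, an integer $K\ge1$, $0<\eta\le1/e$ and $0<\delta<1$. Set

$$\Lambda\doteq\log\frac K\eta,\qquad\kappa\doteq\Big(1+\frac\tau{\rho-1}\Big)^2,\qquad\lambda\doteq\frac{\rho-1}{\rho+1/\Lambda},\qquad N\doteq\Big\lceil\Big(\frac{e^3\Lambda K}\eta\Big)^{\kappa}\log\frac K\delta\Big\rceil. \tag{7}$$

Let $X_1,\dots,X_N$ be independent with law $\nu$, and let

$$Y_0\doteq\bar x,\qquad Y_i\doteq\bar x+\lambda(X_i-\bar x),\quad1\le i\le N. \tag{8}$$

**Theorem 3.3** *Assume (A.1), (A.2). With probability at least $1-\delta$, the backups at $Y_0,\dots,Y_N$ include a set $\mathcal G$ of at most $K$ forms such that*

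$$\mathcal E(\mathcal G)\le\rho\,e_K+3\tau L\eta\sqrt\Lambda.$$

PROOF. We may take $\bar x=0$. Choose $h_1,\dots,h_K\in\mathcal F$ whose error $\hat e$ satisfies

$$\rho\hat e\le\rho e_K+(3-2\sqrt2)\tau L\eta\sqrt\Lambda. \tag{9}$$

Partition $\mathbb R^n$ into Borel cells $C_j$ on which $h_j=\min_ih_i$, and ignore cells of weight zero. Let $p_j$ and $c_j$ be the weight and centroid of $C_j$. Let $\varepsilon_j$ be the average of $h_j-V$ over $C_j$, so that $\sum_jp_j\varepsilon_j=\hat e$. For every affine $g$,

$$\int_{C_j}(g-V)\,d\nu=p_j\big[\varepsilon_j+g(c_j)-h_j(c_j)\big]. \tag{10}$$

We will assign one backup to each cell. Call $C_j$ *heavy* if $p_j\ge\eta/K$, and *light* otherwise.

Suppose $C_j$ is heavy, and let

$$D_j\doteq\{x\in C_j\mid h_j(x)-V(x)\le(1+1/\Lambda)\varepsilon_j\}.$$

By Markov's inequality, $\nu(D_j)\ge p_j/(1+\Lambda)$. Note that $\lambda/(1-\lambda)=(\rho-1)/(1+1/\Lambda)$. If $Y_i\in\lambda D_j+(1-\lambda)c_j$, then Lemma 3.1 and (10) give

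$$\int_{C_j}(g_{Y_i}-V)\,d\nu\le\rho\,p_j\varepsilon_j. \tag{11}$$

For $i\ge1$, this condition on $Y_i$ is equivalent to $X_i\in D_j+v_j$, where $v_j\doteq\frac{1-\lambda}\lambda c_j$. Put $\Lambda'\doteq\Lambda+3+\log\Lambda$. Since $\Lambda\ge1$,

$$\log\frac1{\nu(D_j)}\le\Lambda+\log(1+\Lambda)\le\Lambda',$$

and by (5),

$$\frac{|v_j|}{\sqrt2}\le\frac\tau{\rho-1}\Big(1+\frac1\Lambda\Big)\sqrt\Lambda\le\frac\tau{\rho-1}\sqrt{\Lambda'}.$$

It follows from (6) that

$$\nu(D_j+v_j)\ge e^{-\kappa\Lambda'}=(e^3\Lambda K/\eta)^{-\kappa}.$$

The probability that all the $X_i$ miss this set is at most $\delta/K$. Thus, with probability at least $1-\delta$, every heavy cell has a backup satisfying (11).

To each light cell assign $g_{Y_0}$. The function $g_{Y_0}-h_j$ is nonpositive at the origin, and its slope has norm at most $2L$. By (5) and (10),

$$\int_{C_j}(g_{Y_0}-V)\,d\nu\le p_j\varepsilon_j+2\sqrt2\,\tau L\,p_j\sqrt{\log(1/p_j)}.$$

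As $p\sqrt{\log(1/p)}$ increases on $(0,1/e]$, the last terms sum to at most $2\sqrt2\,\tau L\eta\sqrt\Lambda$. Summing over all cells and using (9) completes the proof. $\square$

For a Gaussian weight and $\rho=2$, one roughly halves the samples, and $\kappa=4$. As $\rho$ grows, $\kappa$ decreases to one.

## 4 Pruned Dynamic Programming

Theorem 3.3 produces an explicit list of polynomial length. Greedy selection then shortens it. We include the familiar argument [16] in the sampled form needed here.

**Lemma 4.1** *Suppose $g_0,\dots,g_N$ satisfy $\int(g_0-g_i)\,d\nu\le0$ and $\operatorname{Var}_\nu(g_0-g_i)\le\Delta^2$ for all $i$. Let $\mathcal G^*$ be a best subset of at most $K$ of them. With probability at least $1-\delta$, one can find a subset $\mathcal G$ with*

$$\#\mathcal G\le K\Lambda+2,\qquad\mathcal E(\mathcal G)\le\mathcal E(\mathcal G^*)+2\eta\Delta,$$

*using a number of samples and function evaluations polynomial in $N$, $K$, $1/\eta$ and $1/\delta$.*

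PROOF. Start with $\mathcal G_0=\{g_0\}$, and perform $k^*\doteq\lceil K\Lambda\rceil$ rounds. In round $k$, estimate each gain

$$\Gamma_i\doteq\int\Big(\min_{g\in\mathcal G_k}g-g_i\Big)_+d\nu$$

from $\lceil4K^2k^*N/(\delta\eta^2)\rceil$ fresh samples, and add a form with the largest estimate. The integrand is at most $(g_0-g_i)_+$, whose second moment is at most $\Delta^2$. By Chebyshev's inequality, with probability at least $1-\delta$, every estimate is within $\eta\Delta/(2K)$ of the true gain.

Let $u_k\doteq\mathcal E(\mathcal G_k)-\mathcal E(\mathcal G^*)$. The gains of the members of $\mathcal G^*$ sum to at least $u_k$. Hence $u_0\le K\Delta$, and

$$u_{k+1}\le(1-1/K)u_k+\eta\Delta/K.$$

Consequently, $u_{k^*}\le e^{-\Lambda}K\Delta+\eta\Delta=2\eta\Delta$. $\square$

Below, time is measured in arithmetic operations and random samples.

**Theorem 4.2** *Assume (A.1), (A.2), and fix $\rho$ and $\tau$. Let $0<\varepsilon\le L$. There is a randomized rule which, with probability at least $1-\delta$, returns $\mathcal G\subseteq\mathcal F$ with*

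$$\#\mathcal G=O\big(K\log(2KL/\varepsilon)\big),\qquad\mathcal E(\mathcal G)\le\rho\,e_K+\varepsilon.$$

*The number of backups is polynomial in $K$, $L/\varepsilon$ and $1/\delta$. The remaining work is $n$ times such a polynomial.*

PROOF. Apply Theorem 3.3 and then Lemma 4.1, each with failure probability $\delta/2$. The backup at $\bar x$ has the least mean of all the forms, and by (A.2) we may take $\Delta=2\tau L$. The resulting error is at most $\rho e_K+7\tau L\eta\sqrt\Lambda$. Since $\Lambda\le K/\eta$, it suffices to take $\eta=K^{-1}(\varepsilon/(7\tau L))^2$. $\square$

We now return to the control problem. Let $L_T$ bound the terminal slopes, and let

$$L_t\doteq\max_m\big\{|\nabla l_t^m|+L_{t+1}\mathbf E\|A^m(w)\|\big\},\qquad L\doteq\max_tL_t.$$

If the matrices have norm at most one and the cost slopes are uniformly bounded, then $L=O(T)$.

When $\sigma=0$, Theorem 4.2 can be applied directly to the true value function $V_0$. A backup at $y$ is obtained by evaluating (2) and (3) on the tree of $(MN^w)^T$ trajectories starting at $y$. One obtains an expansion with error at most $\rho\,e_K(V_0;\nu)+\varepsilon$, in time $(MN^w)^T$ times a polynomial in $n,I_T,K,L/\varepsilon$ and $1/\delta$.

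For long horizons, or for Gaussian noise, we prune at every step.

**Theorem 4.3** *Let weights $\nu_0,\dots,\nu_{T-1}$ satisfy (A.1), (A.2), fix $\rho$ and $\tau$, and let $0<\varepsilon\le L$. Put $\widehat V_T=\Psi$. In time polynomial in $n,T,M,N^w,I_T,K,L/\varepsilon$ and $1/\delta$, one can compute a feedback policy and functions $\widehat V_t$, $t<T$, each a minimum of $O(K\log(2KL/\varepsilon))$ affine forms. With probability at least $1-\delta$, they have the following properties.*

*(i) For each $t<T$, the residual $r_t\doteq\widehat V_t-S_t\widehat V_{t+1}$ is nonnegative, and*

$$\int r_t\,d\nu_t\le\rho\,e_K(S_t\widehat V_{t+1};\nu_t)+\varepsilon.$$

*(ii) The expected cost of the policy from any initial state $x$ is at most $\widehat V_0(x)$.*

*(iii) Suppose that under a policy $\pi$ the law of $\xi_t$ is at most $C\nu_t$ for each $t<T$. Then*

$$\mathbf E\,\widehat V_0(\xi_0)\le J(\pi)+C\sum_{t<T}\big[\rho\,e_K(S_t\widehat V_{t+1};\nu_t)+\varepsilon\big].$$

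PROOF. Let $\varepsilon'\doteq\varepsilon/(2\rho+3)$. Suppose $U=\widehat V_{t+1}$ has been computed, with slopes $b_1,\dots,b_I$. Let $\widehat S_t$ be the operator (2) with the law of $\zeta$ replaced by the empirical law of $R$ fresh samples.

We first bound the effect of this replacement. For each $z$, the function $\zeta\mapsto U(z+\zeta)-U(z)$ has the form $\min_i(b_i\cdot\zeta+s_i)$ with $\min_is_i=0$. These functions have the envelope $F(\zeta)=\max_i|b_i\cdot\zeta|$, and $\|F\|_2\le L\sqrt I$. Their subgraphs are preimages of orthants under the fixed map $(\zeta,u)\mapsto(u-b_i\cdot\zeta)_{i\le I}$, and so have VC dimension at most $I$.

For such a class, the expected uniform deviation of the sample means is at most an absolute constant times $\|F\|_2\sqrt{I/R}$ ([19], Theorems 2.6.7 and 2.14.1). By Markov's inequality, a polynomial $R$ therefore ensures, with probability at least $1-\delta/(2T)$, that each expectation in (2) changes by at most $\varepsilon'$, for all $x$ and $m$. Shifting majorants upward by $\varepsilon'$, we obtain

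$$e_K(\widehat S_tU;\nu_t)\le e_K(S_tU;\nu_t)+2\varepsilon'.$$

A backup for $\widehat S_tU$ takes polynomial time. Apply Theorem 4.2 with tolerance $\varepsilon'$ and failure probability $\delta/(2T)$, and set $\widehat V_t\doteq\min_{g\in\mathcal G}g+\varepsilon'$. Then $\widehat V_t\ge\widehat S_tU+\varepsilon'\ge S_tU$, and

$$\int r_t\,d\nu_t\le\rho\big[e_K(S_tU;\nu_t)+2\varepsilon'\big]+3\varepsilon'.$$

This proves (i).

Let the policy choose a control $m$ attaining the minimum in $\widehat S_t\widehat V_{t+1}(x)$. Then

$$l_t^m(x)+\mathbf E[\widehat V_{t+1}(\xi_{t+1})\mid\xi_t=x]\le\widehat S_t\widehat V_{t+1}(x)+\varepsilon'\le\widehat V_t(x),$$

and summing over $t$ gives (ii). Under any policy,

$$\mathbf E\,\widehat V_t(\xi_t)\le\mathbf E\big[r_t(\xi_t)+l_t^{\mu_t}(\xi_t)+\widehat V_{t+1}(\xi_{t+1})\big].$$

Summing over $t$ and using (i) gives (iii). $\square$

The hypothesis in (iii) is a coverage condition of the usual kind, cf. [15], and $C$ may be large. Note also that Theorem 4.3 compares with the optimal pruning of the functions actually encountered. It does not compare with $e_K(V_t;\nu_t)$.

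## 5 Lower Bounds

In this section $\nu=\gamma$, so $\kappa=(\rho/(\rho-1))^2$. A *rule* is a randomized procedure that has access to $\mathcal F$ only through backups. Given $\eta_0>0$, we say that it *succeeds* if it returns affine majorants of $V$ with error at most $\rho e_K+\eta_0\sqrt{\log K}$. For $L=1$ and any fixed $\eta_0$ and $\delta$, Theorem 3.3 gives success with probability at least $1-\delta$ using $K^{\kappa+o(1)}$ backups.

**Theorem 5.1** *Let $\rho>1$ and $1<\kappa'<\kappa$. There is $\eta_0>0$ such that, in dimension $n=K$, each rule of either kind below has success probability $o(1)$ on some family with $L=1$. Here $o(1)\to0$ as $K\to\infty$, uniformly over the rules.*

*(i) The rule chooses at most $K^{\kappa'}$ points independently of $\mathcal F$, and returns some or all of their backups.*

*(ii) The rule makes at most $K^{\kappa'-1}$ adaptive backups, and returns any list of at most $e^{\sqrt K}$ affine functions.*

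PROOF. We change signs, and write $f=-V$ as a maximum of affine pieces. It suffices to construct a random family on which each deterministic rule succeeds with probability $o(1)$. Put $a\doteq\sqrt{2\log K}$, and let $v_1,\dots,v_{K-1}$ be independent uniform unit vectors. Below, $\mathbf E$ denotes expectation over $X\sim\gamma$ only.

We use the following standard estimates [4], [7], in which $s\ge0$, $y\ne0$ and $|u_i|\le1$:

$$P\big(v_j\cdot y\ge s|y|/\sqrt n\big)\le e^{-s^2/2},\qquad\mathbf E(v_j\cdot X-s)_+\le e^{-s^2/2}, \tag{12}$$

$$\mathbf E\max_{i\le N}(u_i\cdot X)_+\le\sqrt{2\log(N+1)},\qquad\mathbf E\big||X|-\sqrt n\big|\le\sqrt2. \tag{13}$$

By (12), with probability $1-o(1)$, $v_i\cdot v_j\le K^{-1/4}$ for all $i\ne j$. On this event, the Sudakov–Fernique comparison with independent normal variables gives

$$\mathbf E\max_jv_j\cdot X\ge a-o(a). \tag{14}$$

We first prove (i). Choose $\lambda_0\in(1-1/\rho,1)$ with $\lambda_0^{-2}>\kappa'$. Then choose $b\in(0,1)$ with $b^2(1+\lambda_0^{-2})>1+\kappa'$, and put $\omega\doteq(1-b)/\lambda_0$. Let $f=f_1+f_2$, where

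$$f_1(x)\doteq\max_j(v_j\cdot x-ba)_+,\qquad f_2(x)\doteq\omega a\big(|x|/\sqrt n-\lambda_0\big)_+.$$

A piece of $f$ is the sum of one of the $K$ pieces of $f_1$ and a piece of $f_2$. The latter is either zero or $\omega a(u\cdot x/\sqrt n-\lambda_0)$ with $|u|=1$. Ties are resolved in favor of zero. For large $K$ the slopes have norm at most two, and halving $f$ at the end gives $L=1$.

Using only the pieces of $f_1$, we find

$$e_K\le\mathbf Ef_2=\omega(1-\lambda_0)a+o(1).$$

Also, by (14), $\mathbf Ef\ge\omega a-o(a)$.

Call $j$ *seen* if $v_j\cdot y\ge ba$ for some chosen point $y$ with $|y|\le\lambda_0\sqrt n$. By (12), the expected number of seen indices is at most

$$K^{1+\kappa'-b^2/\lambda_0^2}=o(K^{b^2}).$$

Thus, with probability $1-o(1)$, at most $K^{b^2}$ indices are seen.

A backup at a point $y_i$ with $|y_i|>\lambda_0\sqrt n$ contains the piece of $f_2$ with $u_i=y_i/|y_i|$. The constant term of that piece is $-(1-b)a$. Hence every returned piece is at most

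$$\sum_{j\text{ seen}}(v_j\cdot x-ba)_++\sum_j(v_j\cdot x-a)_++\frac{\omega a}{\sqrt n}\max_i(u_i\cdot x)_+.$$

By (12) and (13), this function has mean at most $2+o(1)$. The error of the rule therefore exceeds $\rho e_K$ by at least

$$\omega\big[1-\rho(1-\lambda_0)\big]a-o(a).$$

The bracket is positive, and (i) follows.

We turn to (ii). Choose $s>1$ with $\kappa'<s^2<\kappa$, put $\beta\doteq sa/\sqrt n$, and let

$$f(x)\doteq\max\Big\{\beta|x|,\ \max_jv_j\cdot x\Big\}.$$

The pieces are the $u\cdot x$ with $|u|\le\beta$ and the $v_j\cdot x$. The backup at the origin is zero.

Run the rule on the family without the $v_j$. Let $\mathcal Y$ consist of its nonzero query points, together with the first returned slope of norm greater than $\beta$, if there is one. By (12), except with probability at most $2K^{\kappa'-s^2}=o(1)$,

$$v_j\cdot y<\beta|y|\qquad\forall j,\ \forall y\in\mathcal Y.$$

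On this event, the rule makes the same queries and returns the same list on the full family.

Suppose that list has a slope of norm greater than $\beta$, and let $y$ be the first one. Then $f(ty)=\beta t|y|$ for $t>0$, while the returned function grows like $t|y|^2$. It is not a minorant of $f$, and so the rule fails.

A successful list therefore has slopes of norm at most $\beta$, and constant terms at most $f(0)=0$. By (13), the mean of its maximum is at most $o(1)$, so its error is at least $\mathbf Ef-o(1)$.

By (14), $e_K\le\mathbf Ef-a+o(a)$. Furthermore,

$$f(x)\le sa+\beta\big||x|-\sqrt n\big|+\sum_j(v_j\cdot x-sa)_+,$$

so $\mathbf Ef\le sa+o(1)$. The error exceeds $\rho e_K$ by at least

$$\big[\rho-(\rho-1)s\big]a-o(a).$$

The bracket is positive because $s^2<\kappa$. $\square$

In particular, the exponent must grow like $(\rho-1)^{-2}$ as $\rho\downarrow1$, whatever rule is used. We have not determined the exact exponent for adaptive rules within $[\kappa-1,\kappa]$.

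## 6 Quadratic Forms

Now let the costs be quadratic, so that the forms (3) are quadratic. We define $e_K$ by (4), that is, over subsets of $\mathcal F$.

Suppose first that $A^m(w)$ and the Hessian of $l_t^m$ do not depend on $m$, and that the terminal forms share one Hessian. Then all the forms at each time share one Hessian. Subtracting their common quadratic part leaves a problem with affine costs, to which Theorems 4.2 and 4.3 apply.

More generally, let $\nu=\gamma$, and let $\mathcal F$ be a compact family of forms

$$g(x)=g^*(x)+\alpha+b\cdot x+\beta\cdot\psi(x),\qquad|b|\le L,\quad|\beta|_1\le L. \tag{B.1}$$

Here $g^*$ is a fixed quadratic, and $\psi_k(x)\doteq x^TQ_kx-\operatorname{tr}Q_k$ for $1\le k\le r$. The $Q_k$ are symmetric, with unit Frobenius norm.

The number $r$ stays fixed over time if the cost Hessians lie in an $r$-dimensional space invariant under all the maps $Q\mapsto A^m(w)^TQA^m(w)$. For instance, $r=1$ if these Hessians are scalar and the $A^m(w)$ are multiples of orthogonal matrices.

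For $(y,s)\in\mathbb R^n\times\mathbb R^r$, put $\bar g(y,s)\doteq\alpha+b\cdot y+\beta\cdot s$. A *backup at $(y,s)$* returns a form minimizing $\bar g(y,s)$. This criterion is linear in the coefficients, so the minimizing $\tilde z$ in (3) is still found one outcome at a time.

Take the parameters (7) with $\tau=1$, and the points (8). Let $u\doteq4\log(6r(1+\Lambda)K/\eta)$. Divide $[-u,u]^r$ into $\lceil2u/\eta\rceil^r$ equal cubes, and let $\mathcal N$ contain one point from each.

**Theorem 6.1** *Assume (B.1). With probability at least $1-\delta$, the backups at $(0,0)$ and at the $(Y_i,s)$, $s\in\mathcal N$, include a set $\mathcal G$ of at most $K$ forms such that*

$$\mathcal E(\mathcal G)\le\rho\,e_K+(12\Lambda+2\rho)L\eta.$$

PROOF. We follow the proof of Theorem 3.3. Let $\bar\psi_j$ be the average of $\psi$ over $C_j$. For $g\in\mathcal F$, and with $\bar d\doteq\bar g-\bar h_j$, identity (10) becomes

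$$\int_{C_j}(g-V)\,d\gamma=p_j\big[\varepsilon_j+\bar d(c_j,\bar\psi_j)\big].$$

Diagonalizing $Q_k$ gives $\mathbf E\,e^{\pm\psi_k(X)/4}\le e^{1/8}$. By the Markov and Jensen inequalities,

$$\gamma(|\psi|_\infty>u)\le3re^{-u/4}=\frac\eta{2K(1+\Lambda)},\qquad|\bar\psi_j|_\infty\le4\log(1/p_j)+\tfrac12. \tag{15}$$

For a heavy cell, remove from $D_j$ the points where $|\psi|_\infty>u$. What remains has weight at least $\eta/(2K(1+\Lambda))\ge e^{-\Lambda'}$. As before, with probability at least $1-\delta$, each heavy cell has an index $i$ and a remaining point $x$ with $Y_i=\lambda x+(1-\lambda)c_j$.

The vector $s^*\doteq\lambda\psi(x)+(1-\lambda)\bar\psi_j$ lies in $[-u,u]^r$. Choose $s\in\mathcal N$ with $|s-s^*|_\infty\le\eta$, and let $g$ be the backup at $(Y_i,s)$. Then $\bar d(Y_i,s^*)\le2L\eta$, and so

$$(1-\lambda)\bar d(c_j,\bar\psi_j)=\bar d(Y_i,s^*)-\lambda[g(x)-h_j(x)]\le2L\eta+\lambda[h_j(x)-V(x)].$$

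Since $1/(1-\lambda)\le\rho$, the cell contributes at most $p_j(\rho\varepsilon_j+2\rho L\eta)$.

For a light cell, use the backup at $(0,0)$. By (5) and (15),

$$\bar d(c_j,\bar\psi_j)\le2L\big(|c_j|+|\bar\psi_j|_\infty\big)\le(9+2\sqrt2)L\log(1/p_j).$$

These terms, weighted by $p_j$, sum to at most $(9+2\sqrt2)L\eta\Lambda$. As $9+2\sqrt2<12$, choosing the $h_j$ sufficiently close to optimal gives the result. $\square$

Lemma 4.1 applies to the resulting list with $\Delta=4L$. Thus, for fixed $r$ and $\rho$, near-optimal pruning again needs only polynomially many backups and operations.

Some restriction on the Hessians is necessary. A *mixed backup* takes a probability law with finite second moments, and returns a form with the least mean under that law. This includes backups at points. Such moment data are also the variables of the semidefinite relaxation in [14].

**Theorem 6.2** *There is $c>0$ such that the following holds for all large $n$. Consider any randomized adaptive rule that makes at most $e^{cn}$ mixed backups and returns at most $e^{cn}$ forms. There is a family $\mathcal F$ of convex quadratics, each of variance $O(\log n)$ under $\gamma$, with*

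$$e_n=O(n^{-2}\log n),$$

*on which the rule has probability at most $e^{-cn}$ of returning a subset of $\mathcal F$ with error less than $1/5$.*

PROOF. Let $d\doteq\lfloor n/4\rfloor$. Let $\mathcal F_0$ consist of the forms $|Px|^2/(2d)$, where $P$ is an orthogonal projection of rank $d$. For a uniform unit vector $v$, let

$$\mathcal F_v\doteq\mathcal F_0\cup\big\{(v\cdot x-a)^2\;\big|\;|a|\le2\sqrt{\log n}\big\}.$$

The minimum of this family is identically zero, and the variance bound is immediate. Taking $n$ equally spaced values of $a$ gives the bound on $e_n$. Ties in backups are resolved in favor of $\mathcal F_0$, by a fixed choice within $\mathcal F_0$.

Consider a law with mean $y$ and covariance $\Sigma$. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $\Sigma$, and let $H$ be the span of the first $d+1$ eigenvectors. The space $H$ contains a $d$-dimensional subspace orthogonal to $y$. The corresponding member of $\mathcal F_0$ has mean at most $\theta_{d+1}/2$.

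On the other hand, every member of $\mathcal F_v\setminus\mathcal F_0$ has mean at least

$$v^T\Sigma v\ge\theta_{d+1}\big(1-|P_Hv|^2\big).$$

The backup is therefore the same as for $\mathcal F_0$ unless $|P_Hv|^2>1/2$. By concentration on the sphere, this has probability at most $e^{-c'n}$ for an absolute constant $c'>0$.

Fix the rule's random choices, and run it on $\mathcal F_0$. Except with probability at most $e^{(c-c')n}$, its run on $\mathcal F_v$ is the same. The list from the run on $\mathcal F_0$ does not depend on $v$, and so almost surely contains no member of $\mathcal F_v\setminus\mathcal F_0$.

Lastly, $\gamma(|Px|^2\le d/2)\le e^{-d/16}$ by the chi-square tail bound. Any $e^{cn}$ members of $\mathcal F_0$ thus have error at least $\frac14(1-e^{cn-d/16})$. Taking $c$ small and averaging over $v$ completes the proof. $\square$

Theorems 5.1 and 6.2 concern access through backups. They do not exclude algorithms that use further structure in the problem data.

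## 7 Affine Forms on a Simplex

In the sensing problems that motivated [13], the state lies in a probability simplex, and (A.1) fails. Lemma 3.1 still gives a polynomial guarantee, now with a factor linear in the dimension.

**Theorem 7.1** *Let $\nu$ be uniform on an $n$-dimensional convex body $\mathcal X$. Let $\mathcal F$ be a family of affine forms, any two of which differ by at most $\Delta>0$ on $\mathcal X$. Draw $\lceil(2eK/\eta)\log(K/\delta)\rceil$ independent points from $\nu$. With probability at least $1-\delta$, their backups include at most $K$ forms with error at most $(2n+1)e_K+2\eta\Delta$.*

PROOF. Choose the $h_j$ with error at most $e_K+\eta\Delta/(2n+1)$, and define cells within $\mathcal X$ as before. Take $\lambda=n/(n+1)$ and

$$D_j\doteq\{x\in C_j\mid h_j(x)-V(x)\le2\varepsilon_j\}.$$

The set $\lambda D_j+(1-\lambda)c_j$ lies in $\mathcal X$, and has weight $\lambda^n\nu(D_j)\ge p_j/(2e)$. With probability at least $1-\delta$, it is hit for every heavy cell. By Lemma 3.1 and (10), each heavy cell then contributes at most $(2n+1)p_j\varepsilon_j$. The light cells contribute at most $\eta\Delta$ in total, whichever backup is assigned to them. $\square$

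## 8 Simple Example

We close with an example showing that the contraction in (8) cannot be omitted. Let $\nu=\gamma$, $\lambda_0=1-n^{-1/4}$, and

$$-V(x)=|x_1|+\big(|x|/\sqrt n-\lambda_0\big)_+.$$

The pieces of $-V$ are sums of $\theta x_1$, with $|\theta|\le1$, and either zero or $u\cdot x/\sqrt n-\lambda_0$, with $|u|=1$. Let the backup at the origin be zero. By (13), the two pieces $\pm x_1$ give

$$e_2\le n^{-1/4}+\sqrt{2/n}.$$

Suppose we take backups at the origin and at $N\le\exp(n^{1/3})$ points drawn from $\gamma$ itself. By Gaussian concentration, with probability tending to one, every sampled point has norm greater than $\lambda_0\sqrt n$. Every returned piece is then at most

$$(|x_1|-\lambda_0)_++n^{-1/2}\max_{i\le N}(u_i\cdot x)_+,$$

where the $u_i$ are the directions of the samples. By (13), the last term has mean $o(1)$. The error is therefore at least $\int\min(|x_1|,1)\,d\gamma-o(1)$, which exceeds $0.6$ for large $n$.

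Now contract the samples as in (8), with $\rho=K=2$. Since $L\le2$, Theorem 3.3 gives, with probability at least $1-\delta$, two forms with error at most

$$2n^{-1/4}+2\sqrt{2/n}+6\eta\sqrt{\log(2/\eta)}.$$

The number of points required depends only on $\eta$ and $\delta$.
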